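# Noncommutative rank determines the memory of linear attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear self-attention can remember its context in two ways: by caching tokens, or by accumulating their key-value products. We ask how many neurons the best recurrent network needs after reading $T$ tokens, and answer exactly for every multi-head layer and every $T$. Among twice differentiable networks of any architecture, the minimum is the noncommutative rank of the Jacobian of the key-value statistics. It is computable in polynomial time, and it exceeds the number of degrees of freedom of those statistics by a factor that can approach two. A single network is optimal at all lengths: it gradually moves features from a cache to a recurrent state. For one full-rank head of dimension $d$, the minimum is $\min\{Td,\,d(d+1)/2\}$. For short contexts we prove the same bound for all continuous networks, even when a constant error is allowed.

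## 1 Introduction

Linear self-attention can be run as a recurrent neural network (RNN) whose state is a sum of key-value products (Katharopoulos et al., 2020). Zucchet et al. (2023) noticed that this state is redundant. When keys and values are invertible functions of the same token $x_t\in\mathbb R^d$, it suffices to store the symmetric matrix $\sum_t x_tx_t^\top$, which takes $d(d+1)/2$ neurons. They gave a second compression for low-rank weights and observed both in trained gated RNNs.

These counts do not depend on the context length, and short contexts seem to leave room for more compression. After $T\le d$ tokens, the symmetric matrix has only $Td-\binom T2$ degrees of freedom. For $1<T<d$, this is less than both its number of distinct entries and the size $Td$ of a cache. Can an RNN exploit the difference? What is the optimum when several heads read overlapping features?

Earlier work gives bounds on each side. The rank of the state is at most $T$ (Nazari & Rusch, 2026; Sun et al., 2026), and recent inference systems buffer tokens before forming the state (Zou & Zhong, 2026; Lin et al., 2026). Generic invariant features encode a Gram matrix with about twice as many numbers as it has degrees of freedom (Dym & Gortler, 2022). Lower bounds have been proved on the bits needed for recall (Arora et al., 2024) and on the state of a fixed linear operator (Parnichkun et al., 2025). For real-valued nonlinear memories, the standard method is to compute the rank of a matrix of derivatives (Abelson, 1980). Here it gives only the number of degrees of freedom.

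We close the gap by showing that the right quantity is the *noncommutative* rank of the same matrix. This yields an optimal memory schedule for every layer (Section 3) and closed formulas for standard layers (Section 4). We then extend the lower bound to approximate implementations, in part through topology (Section 5).

## 2 Background

### 2.1 Linear self-attention

We consider causal layers with $H$ heads and arbitrary weight matrices of compatible sizes:

$$y_t=\sum_{i=1}^H O_i\Big(\sum_{s\le t}(V_ix_s)(K_ix_s)^\top\Big)Q_ix_t .\tag{1}$$

For an output direction $u$ and a query token $z$, define the quadratic form

$$\omega_{u,z}(x)=\sum_i (u^\top O_iV_ix)\,(z^\top Q_i^\top K_ix),$$

so that $u^\top y_t=\sum_{s\le t}\omega_{u,x_t}(x_s)$. Let $\mathcal W$ be the span of these forms. A context $X=(x_1,\dots,x_T)$ affects later outputs only through its *key-value statistics* $\mu_T(X)\in\mathcal W^*$, defined by

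$$\mu_T(X)(\omega)=\sum_{s\le T}\omega(x_s),\qquad \omega\in\mathcal W .$$

A *feature* is a linear form on $\mathbb R^d$. For a space $R$ of features, $\mathcal W_R$ is the space of forms in $\mathcal W$ that are polynomials in the features of $R$.

### 2.2 Recurrent networks

An RNN is any system

$$h_t=F_t(h_{t-1},x_t)\in\mathbb R^{n_t},\qquad y_t=G_t(h_{t-1},x_t),$$

with $h_0$ fixed. It is *smooth* if all $F_t$ and $G_t$ are $C^2$. This covers gated linear RNNs, LSTMs and GRUs of any depth, with $h_t$ collecting the states of all layers. It also covers caches. The readout sees the current token, so we do not count the neurons that Zucchet et al. use only to relay the query.

Let $n_T^*$ be the least $n_T$ among smooth RNNs that reproduce (1) on sequences of length $T+1$. In such a network,

$$u^\top G_{T+1}(h_T,z)-\omega_{u,z}(z)=\mu_T(X)(\omega_{u,z}).$$

Letting $u$ and $z$ range over bases gives a factorization

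$$\mu_T=g\circ f,\qquad f(X)=h_T\in\mathbb R^{n_T},\tag{2}$$

with $f$ and $g$ of class $C^2$. Our lower bounds use only (2).

### 2.3 Noncommutative rank

Let $J(X)=\sum_iX_iJ_i$ be a matrix of linear forms. Call a pair of subspaces $(\mathcal N,\mathcal U)$ *admissible* if $J(X)\mathcal N\subseteq\mathcal U$ for all $X$. The noncommutative rank of $J$ is its rank when the $X_i$ are treated as noncommuting variables. We use two known descriptions of it:

$$\operatorname{ncrk}J=\min_{\text{admissible}}\big(\operatorname{codim}\mathcal N+\dim\mathcal U\big)=\max_{k\ge1}\ \max_{Z_i\in\mathbb R^{k\times k}}\frac1k\operatorname{rank}\sum_iJ_i\otimes Z_i .\tag{3}$$

See Fortin & Reutenauer (2004) for the first and Derksen & Makam (2016, Lemma 1.8) for the second.

The noncommutative rank lies between the ordinary rank $\max_X\operatorname{rank}J(X)$ and twice that rank, and the ratio can approach two (Derksen & Makam, 2016). For rational coefficients, it is computable in deterministic polynomial time (Garg et al., 2016), together with an optimal admissible pair (Ivanyos et al., 2018).

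## 3 An optimal construction

### 3.1 Key ideas

Suppose that we cache a space $R$ of features for every token. The statistics in $\mathcal W_R$ can then be recomputed on demand, so only a complement of $\mathcal W_R$ has to be accumulated. This hybrid uses

$$c_T(R)=T\dim R+\dim\mathcal W-\dim\mathcal W_R$$

neurons.

Every smooth network contains such a hybrid in its second-order expansion at the zero context. Some state directions respond linearly to the tokens, and they act as a cache. The decoder cannot read them linearly, because $\mu_T$ has no linear term. Any statistic that is not a function of the cached features must therefore be read from additional state directions.

### 3.2 The exact number of neurons

**Theorem 1.** *Let $\mu$ be a homogeneous quadratic map between finite-dimensional real vector spaces, with Jacobian $J$. The least $n$ for which $\mu=g\circ f$ near the origin, with $f,g$ of class $C^2$ and $f$ valued in $\mathbb R^n$, is $\operatorname{ncrk}J$. It is attained globally by polynomials of degree at most two.*

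**Theorem 2.** *For every layer (1) and every $T\ge1$,*

$$n_T^*=\operatorname{ncrk}(D\mu_T)=\min_R c_T(R).$$

*Any minimizers $R_T$ of $c_T$ are nested: $R_1\supseteq R_2\supseteq\cdots$. One polynomial RNN reproduces the layer on all sequences and has $n_T=n_T^*$ for every $T$. For rational weights, $n_T^*$ and a minimizer $R_T$ are computable in deterministic polynomial time.*

The proofs are in Appendix A. Nesting is what makes simultaneous optimality possible: the network never needs a feature that it has already evicted from its cache.

Computing $n_T^*$ is as hard as computing a general noncommutative rank, and $n_T^*$ can be arbitrarily close to twice the number of degrees of freedom (Appendix A.3).

### 3.3 Implications for gated RNNs

For a fixed horizon $T$, the optimum is attained by the diagonal recurrence of Zucchet et al.,

$$h_t=\lambda\odot h_{t-1}+(W_{\rm m}x_t)\odot(W_{\rm x}x_t),\qquad h_0=0,$$

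with a constant appended to $x_t$ and a cubic readout.

Give each basis feature $\rho$ of $R_T$ to $T$ neurons with distinct decays $\lambda_1,\dots,\lambda_T\in(0,1)$. At time $t\le T$, these neurons hold $\sum_{j=0}^{T-1}\lambda_i^j\rho(x_{t-j})$, where tokens before the first are zero. A fixed inverse Vandermonde matrix recovers the cache.

Neurons with $\lambda=1$ accumulate a basis of a complement of $\mathcal W_{R_T}$. If $\mathcal W$ is spanned by products of features, as it is for a single head, each such neuron needs one input gate. Otherwise, a linear map follows the gates. Dense or nonlinear smooth recurrence therefore brings no saving in memory.

## 4 Standard layers switch once from cache to state

For a single head, let $\mathcal V$ and $\mathcal K$ be the row spaces of $OV$ and $Q^\top K$. Write $a=\dim\mathcal V$, $b=\dim\mathcal K$ and $s=\dim(\mathcal V\cap\mathcal K)$.

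**Corollary 3.**

1. *For a single head,*
$$n_T^*=\min\Big\{T(a+b-s),\ ab-\binom s2\Big\}.$$
2. *For $H\ge3$ heads of size $r$, input and output dimension $d=Hr$, and weights outside a proper algebraic subset, $n_T^*=d\min\{T,r\}$ for all $T$.*

For long contexts, the first formula contains both compressions of Zucchet et al. and shows that they combine when the two spaces partly overlap. For short contexts, it shows that the low rank of the state saves nothing beyond the cache:

| Head | Degrees of freedom ($T\le r$) | Neurons needed |
|---|---|---|
| $a=b=s=r$ | $Tr-\binom T2$ | $\min\{Tr,\ r(r+1)/2\}$ |
| $a=b=r,\ s=0$ | $2Tr-T^2$ | $\min\{2Tr,\ r^2\}$ |

With independent keys and values of size 128, the state after 64 tokens has 12,288 degrees of freedom. Every smooth RNN needs 16,384 neurons to hold it.

**Hybrids can be much better than both pure strategies.** Take one head whose keys and values span the same $r$ features. Add a second head, with separate outputs, that uses one of these features as its key and the whole token as its value. Then

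$$n_T^*=\min\Big\{Tr,\ \binom{r+1}2\Big\}+d-r.\tag{4}$$

For $d=r^{3/2}$ and $T=r^{1/2}$, this is at most $2r^{3/2}$. The pure cache and the pure state both need at least $r^2/2$ neurons.

**Forgetting does not help.** The next statement covers decays, rotations, input-dependent gates and the delta rule with unnormalized keys, whenever its hypotheses hold.

**Corollary 4.** *Consider the layer*

$$S_t=S_{t-1}A(x_t)+v(x_t)k(x_t)^\top\in\mathbb R^{a\times b},\qquad S_0=0,\qquad y_t=S_tq(x_t),$$

*with $A,v,k,q$ of class $C^2$. Suppose that the vectors $A(z)q(z)$ span $\mathbb R^b$. Suppose also that at some token $x_*$, the map $(v,k)$ vanishes and has surjective derivative, and $A(x_*)$ is invertible. Then the least memory of a smooth RNN after $T$ tokens is $\min\{T(a+b),ab\}$.*

Appendix B proves these results.

## 5 The lower bound persists under weaker requirements

### 5.1 Excluding the zero token changes little

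**Proposition 5.** *Consider one head with invertible $d\times d$ weights. If a smooth RNN reproduces it on tokens from some nonempty open set, then*

$$n_T\ge\min\Big\{Td-T+1,\ \binom{d+1}2\Big\}.$$

*If it does so on tokens from a nonempty open subset of the unit sphere, then*

$$n_T\ge\min\Big\{T(d-1),\ \binom{d+1}2-1\Big\}.$$

### 5.2 Smaller networks need diverging derivatives

**Proposition 6.** *Fix a layer (1) and a length $T$. There is $c>0$ such that the following holds. If $f$ is valued in $\mathbb R^n$ with $n<n_T^*$, and $f,g$ are $C^3$ with derivatives of orders one to three bounded by $B\ge1$, then*

$$\sup_{\|X\|_F\le1}\|g(f(X))-\mu_T(X)\|\ge cB^{-8}.$$

Both propositions are proved in Appendix C.

### 5.3 On short contexts, continuity is enough

Proposition 6 does not cover ReLU networks or unbounded weights. On short contexts, these freedoms do not save a single neuron. We view $X$ as a $d\times T$ matrix and write $\|\cdot\|$ for the operator norm.

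**Theorem 7.** *Let $d,T\ge2$ and $d\ge T^5\log_2d$. Let $f$ be a continuous map from $\{X:\|X\|\le1\}$ to $\mathbb R^n$, with $n<Td$. Then there are $X,X'$ in this ball such that*

$$f(X)=f(X')\qquad\text{and}\qquad\|XX^\top-X'X'^\top\|\ge\tfrac19 .$$

For the head with identity weights, some unit query then produces outputs at least $1/9$ apart on these two contexts. Any RNN with continuous updates and $n_T<Td$ therefore makes an error of at least $1/18$ on tokens of norm at most one, whatever its readout. With $Td$ neurons, the error is zero.

The classical Borsuk–Ulam theorem gives only $f(X)=f(-X)$, which is harmless because $X$ and $-X$ have the same Gram matrix. Our proof, in Appendix D, instead compares $p$ contexts at once for a suitable prime $p$. The use of cyclic configurations and Steenrod operations follows classical embedding theory (Wu, 1965). The additional difficulty is that $f$ may identify arbitrary points along the orbits $X\cdot O(T)$.

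## 6 Discussion

The memory that linear attention requires is in general larger than the dimension of what it remembers. These two numbers are the noncommutative and the ordinary rank of one Jacobian. Within smooth networks, caching linear features and accumulating quadratic ones is always optimal.

Our bounds count real coordinates and concern worst-case inputs. They leave room for lossy compression on natural data, and they say nothing about what training finds. They do suggest an experiment. The networks trained by Zucchet et al. use only $\lambda\in\{0,1\}$, whereas our short-context construction uses intermediate decays. Narrow students with a cubic readout could be tested for this change of regime.

We have not determined the optimum for merely continuous networks outside the range of Theorem 7. It can differ from the smooth optimum. For $T<d$, the least eigenvalue of $XX^\top$ is zero, so its traceless part determines it continuously. This saves one neuron when $(d+1)/2\le T<d$. We conjecture that $Td$ neurons remain necessary for all $T\le d/2$.

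## A Optimality of the construction

### A.1 Proof of Theorem 1

The following lemma is a differential version of the usual passage from a factorization of a linear matrix to a block of zeros (cf. Fortin & Reutenauer, 2004).

**Lemma 8.** *Let $\mu=g\circ f$ near $X_0$, with $f,g$ of class $C^2$ and $f$ valued in $\mathbb R^n$. Put $J_0=D\mu(X_0)$. There are subspaces $\mathcal N\subseteq\ker J_0$ and $\mathcal U\supseteq\operatorname{im}J_0$ such that $D^2\mu(X_0)(\xi,\eta)\in\mathcal U$ for all $\xi$ and all $\eta\in\mathcal N$, and*

$$n\ge\operatorname{codim}\mathcal N+\dim\mathcal U-\operatorname{rank}J_0 .$$

*Proof.* Let $L=Df(X_0)$ and $M=Dg(f(X_0))$. The chain rule gives $J_0=ML$ and

$$D^2\mu(\xi,\eta)=D^2g(L\xi,L\eta)+M\,D^2f(\xi,\eta).\tag{5}$$

Take $\mathcal N=\ker L$ and $\mathcal U=\operatorname{im}M$. The claimed bound is Sylvester's inequality $\operatorname{rank}ML\ge\operatorname{rank}M+\operatorname{rank}L-n$. ∎

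For a homogeneous quadratic map at $X_0=0$, we have $J_0=0$ and $D^2\mu(\xi,\eta)=J(\xi)\eta$. The pair in Lemma 8 is then admissible, so $n\ge\operatorname{ncrk}J$.

Conversely, let $(\mathcal N,\mathcal U)$ be admissible and let $P$ be a projection onto $\mathcal U$. For $\eta\in\mathcal N$,

$$\mu(X+\eta)-\mu(X)=J(X+\eta/2)\,\eta\in\mathcal U .$$

Hence $(I-P)\mu(X)$ is a quadratic function of $X$ modulo $\mathcal N$. The encoder $f(X)=(X\bmod\mathcal N,\ P\mu(X))$ has $\operatorname{codim}\mathcal N+\dim\mathcal U$ coordinates and a decoder of degree at most two. ∎

### A.2 Proof of Theorem 2

**The formula.** Let $(\mathcal N,\mathcal U)$ be admissible for $D\mu_T$, and let $\mathcal W'\subseteq\mathcal W$ be the annihilator of $\mathcal U$. Write $\omega(\cdot,\cdot)$ for the symmetric bilinear form of $\omega$. Admissibility says that

$$\sum_s\omega(x_s,\eta_s)=0\qquad\text{for all }X,\ \eta\in\mathcal N,\ \omega\in\mathcal W'.$$

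Let $R$ be spanned by the features $\omega(x,\cdot)$ with $\omega\in\mathcal W'$ and $x\in\mathbb R^d$. The tokens vary independently, so every feature in $R$ vanishes on every $\eta_s$. Thus $\operatorname{codim}\mathcal N\ge T\dim R$. Also $\mathcal W'\subseteq\mathcal W_R$, so

$$\operatorname{codim}\mathcal N+\dim\mathcal U\ge c_T(R).$$

Conversely, each $R$ gives the admissible pair $((R^\perp)^T,\mathcal W_R^\perp)$, of cost $c_T(R)$. Therefore $\operatorname{ncrk}(D\mu_T)=\min_Rc_T(R)$. By (2) and Theorem 1, this is a lower bound on $n_T^*$.

**Nesting.** We use the standard uncrossing argument for submodular functions; see Hamada & Hirai (2021) for submodularity in noncommutative rank. We have $\mathcal W_{R\cap R'}=\mathcal W_R\cap\mathcal W_{R'}$ and $\mathcal W_{R+R'}\supseteq\mathcal W_R+\mathcal W_{R'}$. For $T'\ge T$, it follows that

$$c_T(R+R')+c_{T'}(R\cap R')\le c_T(R)+c_{T'}(R')-(T'-T)\big(\dim R'-\dim(R\cap R')\big).\tag{6}$$

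If $R$ minimizes $c_T$, $R'$ minimizes $c_{T'}$ and $T'>T$, the last term must vanish. Hence $R'\subseteq R$.

**The network.** At time $t$, store a basis of $R_t$ evaluated on each past token. Also store $\mu_t$ on a basis of a complement of $\mathcal W_{R_t}$. This takes $c_t(R_t)$ coordinates.

All of $\mu_t$ is a polynomial in this state, so $\mu_{t+1}$ and $y_{t+1}$ are polynomials in the state and $x_{t+1}$. Since $R_{t+1}\subseteq R_t$, the next cache is available too. This network attains the lower bound at every $t$.

**Computation.** For $T\ge\dim\mathcal W$, the space $R=0$ is optimal. Otherwise $D\mu_T$ has polynomial size. Compute an optimal admissible pair with the algorithm of Ivanyos et al. and extract $R$ as above. The second formula in (3) shows that the optimum is the same over $\mathbb Q$ and $\mathbb R$. ∎

### A.3 Every noncommutative rank is encoded by a layer

Any space of quadratic forms is the space $\mathcal W$ of some layer. To see this, give each basis form its own output coordinate and write it as a sum of products of features. Use one head of size one for each product, with a common nonzero query feature.

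Now let $A(u)$ be a matrix of linear forms in $e$ variables. Take tokens $(u,v_1,\dots,v_k)$, and let $\mathcal W$ be spanned by the entries of the vectors $A(u)v_j$. The Jacobian of these entries is $I_k\otimes A(u)$ with $e$ extra columns. Hence

$$k\operatorname{ncrk}A\le n_1^*\le k\operatorname{ncrk}A+e ,$$

and any $k>e$ recovers $\operatorname{ncrk}A$. The ordinary rank of this Jacobian is at most $k\operatorname{rank}A+e$. Letting $k$ grow in the examples of Derksen & Makam (2016, Theorem 1.15) gives ratios approaching two.

## B Closed formulas

Taking $T'=T$ in (6) shows that minimizers of $c_T$ are closed under intersection. There is therefore a unique smallest minimizer. It is invariant under every invertible linear map of the features that preserves $\mathcal W$.

**One head.** Write $\mathcal I=\mathcal V\cap\mathcal K$, $\mathcal V=\mathcal I\oplus\mathcal A$ and $\mathcal K=\mathcal I\oplus\mathcal B$. In an adapted basis, $\mathcal W$ is spanned by the monomials of types $\mathcal{II}$, $\mathcal{IA}$, $\mathcal{IB}$ and $\mathcal{AB}$. Its dimension is $ab-\binom s2$.

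The smallest minimizer lies in $\mathcal V+\mathcal K$. It is invariant under changes of basis within each summand, and under shears that add elements of $\mathcal I$ to those of $\mathcal A$ or $\mathcal B$. It is thus one of $0,\mathcal I,\mathcal V,\mathcal K,\mathcal V+\mathcal K$.

Along the chain $0\subseteq\mathcal I\subseteq\mathcal V\subseteq\mathcal V+\mathcal K$, the increase of $\dim\mathcal W_R$ per added dimension is $(s+1)/2$, then $s$, then $a$. After empty steps are omitted, these slopes are nondecreasing. So $c_T$ is concave in $\dim R$ along the chain and is minimized at an endpoint. The chain through $\mathcal K$ is symmetric. The two endpoints give Corollary 3(1).

**Generic heads.** The upper bound $\min\{Td,Hr^2\}$ holds for all weights. When the stacked output and query matrices are invertible, $\mathcal W$ is spanned by the $Hr^2$ entries of the matrices $(V_ix)(K_ix)^\top$. By the second formula in (3), any given lower bound on the noncommutative rank of the corresponding Jacobian is a Zariski-open condition on the weights. Since $n_T^*$ is nondecreasing, only $T\le r$ needs checking. It thus suffices to exhibit one example.

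Split the token into $H$ blocks. Let $V_i$ read block $i$ and $K_i$ read block $i+1$, cyclically. For $H\ge3$, we have $\dim\mathcal W=Hr^2$. Blockwise changes of basis and the cyclic shift preserve $\mathcal W$, and together they act irreducibly on the features. The smallest minimizer is therefore zero or the whole space, which proves Corollary 3(2).

**Equation (4).** Let $R_0$ be the feature space of the first head and $\rho\in R_0$ the key of the second. Invariance leaves four candidates: $0$, $\langle\rho\rangle$, $R_0$ and the whole space. With $N=\binom{r+1}2+d-r$, their costs are $N$, $N+T-1$, $Tr+d-r$ and $Td$. The second is at least the first, and the fourth is at least the third.

**Corollary 4.** The next output is $S_TA(z)q(z)$ plus a function of the query token $z$. By the spanning hypothesis, $S_T$ factors as in (2).

At the constant context $x_*$, the first derivative of $S_T$ vanishes. Its second-order Taylor term is $\sum_sv_sk_s^\top A(x_*)^{T-s}$, where $v_s,k_s$ are the linearized values and keys. Restrict the token perturbations to a subspace on which these are coordinates, and absorb the invertible matrices into the keys. The result is the statistic of a head with $\mathcal V\cap\mathcal K=0$. Lemma 8 and Corollary 3(1) give the lower bound.

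For the upper bound, cache $v(x_s)$ and $k(x_s)^\top A(x_{s+1})\cdots A(x_t)$ for each $s\le t$, and switch to $S_t$ once it is smaller. ∎

## C Restricted inputs and approximation

### C.1 Proof of Proposition 5

The statistic is equivalent to $\sum_sx_sx_s^\top$. Let $k=d$ for an open set and $k=d-1$ for the sphere. After a rotation and, in the first case, a scaling, the token set contains $e_1$. Write $x=(x^1,z)$ with $z\in\mathbb R^{d-1}$. On the sphere, use $z$ as a chart and omit the $(1,1)$ entry of the statistic.

The statistic now consists of $k$ entries from the first column and the $\binom d2$ distinct entries of $\sum_sz_sz_s^\top$. At the constant context $e_1$, its Jacobian has the first block as image and $\{\sum_s\eta_s=0\}$ as kernel.

Apply Lemma 8. The annihilator of $\mathcal U$ consists of quadratic forms in $z$. Let $R$ be their feature space, as in Appendix A.2, and let $r=\dim R\le d-1$. Then $\dim\mathcal U\ge k+\binom d2-\binom{r+1}2$. Every $\eta\in\mathcal N$ satisfies $\eta_s\in R^\perp$ and $\sum_s\eta_s=0$, so $\operatorname{codim}\mathcal N\ge k+(T-1)r$. Therefore

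$$n_T\ge k+(T-1)r+\binom d2-\binom{r+1}2\ge k+\min\Big\{(T-1)(d-1),\ \binom d2\Big\},$$

by concavity in $r$. Substituting the two values of $k$ proves the claim. ∎

### C.2 Proof of Proposition 6

Write $J=D\mu_T$. No pair with $\operatorname{codim}\mathcal N+\dim\mathcal U<n_T^*$ is admissible. By compactness of Grassmannians, there is $\kappa>0$ such that each such pair has unit vectors $\xi$ and $\eta\in\mathcal N$ with $\operatorname{dist}(J(\xi)\eta,\mathcal U)\ge\kappa$.

Let $e=g\circ f-\mu_T$ have supremum norm $\varepsilon$ on the unit ball. Theorem 1 gives $\varepsilon>0$, and we may assume $\varepsilon\le1$. Put $\delta=(\varepsilon/B^4)^{1/3}\le 1$. Since $\|D^3e\|\le5B^4$, Taylor's formula on the ball of radius $\delta$ gives

$$\|De(0)\|=O(B^4\delta^2),\qquad\|D^2e(0)\|=O(B^4\delta).$$

Let $L=Df(0)$ and $M=Dg(f(0))$, so that $ML=De(0)$. Let $\mathcal N$ be spanned by the right singular vectors of $L$ with singular value at most $B\delta$, including its kernel. Put $\mathcal E=L\mathcal N^\perp$ and $\mathcal U=M\mathcal E^\perp$. Then $\operatorname{codim}\mathcal N+\dim\mathcal U\le n$ and $\|M|_{\mathcal E}\|=O(B^3\delta)$.

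Apply (5) to $g\circ f$, with unit vectors $\xi$ and $\eta\in\mathcal N$. The first term has norm at most $B^3\delta$. The second is within $O(B^4\delta)$ of $\mathcal U$. Hence $\kappa=O(B^4\delta)$, and $\varepsilon=B^4\delta^3\ge cB^{-8}$. ∎

## D Proof of Theorem 7

Pad $f$ so that $n=Td-1$, and rescale its domain to the ball of radius $3/2$. Suppose, for a contradiction, that

$$f(X)=f(X')\ \Longrightarrow\ \|XX^\top-X'X'^\top\|<\tfrac14 .\tag{7}$$

Let $G=SO(T)$, $\gamma=\dim G=\binom T2$ and $m=Td-\gamma$. Thus $n-m=\gamma-1$.

### D.1 Choosing a prime

Consider the integers

$$qd-j,\qquad 1\le q\le T/2,\quad 0\le j\le T^2/4.\tag{8}$$

There are at most $T^3/4$ of them, all in $[1,d^2]$. Their product is at most $2^{x/2}$, where $x=T^3\log_2d$. The hypothesis forces $d\ge256$, so $x\ge64$.

For $x\ge41$, the product of the primes up to $x$ is at least $2^x$ (Rosser & Schoenfeld, 1962). Some odd prime $p\le x$ therefore divides none of the integers (8). It also satisfies

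$$(p-1)(\gamma+1)\le xT^2/2\le d/2\le d-T-1.\tag{9}$$

### D.2 Cohomological tools

Let $\Gamma=\mathbb Z/p$ and $\ell=(p-1)/2$. We use Borel equivariant cohomology with coefficients in $\mathbb F_p$. The cohomology of a point is $\mathbb F_p[w]\otimes\Lambda(\epsilon)$, with $\deg w=2$ and $\deg\epsilon=1$. The Steenrod operation $P^1$ is a derivation of degree $2(p-1)$, with $P^1w=w^p$ and $P^1\epsilon=0$. We need two standard facts.

- **Thom classes.** The Thom class $U$ of a complex equivariant bundle $\nu$ satisfies $P^1U=\sigma(\nu)U$, where $\sigma$ is the sum of the $(p-1)$th powers of the Chern roots. The class $\sigma$ is additive. For a representation, it equals $w^{p-1}$ times the number of nontrivial characters, counted with multiplicity.
- **Localization** (see Allday & Puppe, 1993). On a closed oriented $\Gamma$-manifold $Y$, every equivariant class $\phi$ satisfies
$$\int_Y\phi=\sum_F\int_F\frac{\phi|_F}{e(N_F)}$$
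after $w$ is inverted. The sum is over the components of the fixed set, and $e(N_F)$ is the equivariant Euler class of the normal bundle.

Let $E\subset\mathbb R^p$ be the zero-sum subspace, with $\Gamma$ acting by cyclic shifts. Identify it with the complex representation $\chi\oplus\chi^2\oplus\dots\oplus\chi^\ell$, where $\chi$ is a nontrivial character. Its Euler class $e(E)$ is a nonzero multiple of $w^\ell$.

### D.3 A class defined by the encoder

Let $\mathrm{St}$ be the manifold of $d\times T$ matrices with orthonormal columns. Define

$$\tilde Y=\{(X_0g_1,\dots,X_0g_p):X_0\in\mathrm{St},\ g_i\in G\},\qquad Y=G\backslash G^p,$$

where the quotient is by simultaneous left multiplication. The group $\Gamma$ acts on both spaces by cyclic shifts. The manifold $Y\cong G^{p-1}$ is closed and oriented.

The projection $\tilde Y\to Y$ is an equivariant bundle with fiber $\mathrm{St}$, which is $(d-T-1)$-connected. Hence

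$$H^k_\Gamma(Y)\cong H^k_\Gamma(\tilde Y)\qquad\text{for }k\le d-T-1.\tag{10}$$

At a point $(X_1,\dots,X_p)\in\tilde Y$, the projector $\Pi=X_iX_i^\top$ does not depend on $i$. Let $\mathcal T$ be the bundle whose fiber consists of the symmetric matrices $\Delta$ with $(I-\Pi)\Delta(I-\Pi)=0$. It has rank $m$. The bundle $\nu=\mathcal T\otimes E$ has complex rank $m\ell$, and its elements are tuples $(\Delta_1,\dots,\Delta_p)$ with zero sum.

On the disc bundle $\max_i\|\Delta_i\|\le1/2$, put

$$Z_i=(I-\Pi/2)\Delta_iX_i,\qquad \hat X_i=X_i+Z_i .$$

Then $\|Z_i\|\le1/2$ and $\|\hat X_i\|\le3/2$. Expanding gives

$$\hat X_i\hat X_i^\top=\Pi+\Delta_i+Z_iZ_i^\top .$$

On the boundary, some $\Delta_i$ has norm $1/2$. Since $\Delta_i=\frac1p\sum_j(\Delta_i-\Delta_j)$, some $j$ has $\|\Delta_i-\Delta_j\|\ge1/2$. The positive semidefinite matrices $Z_iZ_i^\top$ and $Z_jZ_j^\top$ differ by at most $1/4$ in norm. The two Gram matrices thus differ by at least $1/4$, and (7) gives $f(\hat X_i)\ne f(\hat X_j)$.

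Subtracting the mean from $(f(\hat X_1),\dots,f(\hat X_p))$ therefore defines an equivariant map from the disc bundle to $\mathbb R^n\otimes E$ with no zero on the boundary. Pull back the Thom class of $\mathbb R^n\otimes E$. By the Thom isomorphism, the result is $U\phi$, where $U$ is the Thom class of $\nu$ and

$$\phi\in H_\Gamma^{(p-1)(\gamma-1)}(\tilde Y).$$

Applying $P^1$ to $U\phi$ gives

$$P^1\phi=\big(n\ell\,w^{p-1}-\sigma(\nu)\big)\phi .\tag{11}$$

By (9) and (10), we may regard $\phi$ as a class on $Y$, and (11) holds there.

To identify $\sigma(\nu)$ on $Y$, let $\tau=G\backslash(G^p\times\mathbb R^T)$. Its pullback to $\tilde Y$ is the bundle $\operatorname{im}\Pi$. The map $A\mapsto A+A^\top$ sends $\{A:A=A\Pi\}\cong(\operatorname{im}\Pi)^{\oplus d}$ onto $\mathcal T$, with kernel $\Lambda^2\operatorname{im}\Pi$. Consequently,

$$\sigma(\nu)=d\,\sigma(\tau\otimes E)-\sigma(\Lambda^2\tau\otimes E).\tag{12}$$

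### D.4 Restricting to fixed points

The fixed points of $Y$ are $[1,g,\dots,g^{p-1}]$ with $g^p=1$. The fixed components are the conjugacy classes of such elements. The identity gives an isolated point $F_0$.

**The class is nonzero at $F_0$.** Restrict $U\phi$ to a fixed point $(X_0,\dots,X_0)$ with all $\Delta_i=0$. This gives $e(E)^m\,\phi|_{F_0}=e(E)^n$, so $\phi|_{F_0}=e(E)^{\gamma-1}\ne0$.

**The class vanishes on every other component $F$.** For $g\in F$, let $2q$ be the rank of $g-I$, so that $1\le q\le T/2$. The generator of $\Gamma$ acts on the fiber of $\tau$ by $g^{-1}$. The nontrivial part of $\tau$ therefore has dimension $2q$. That of $\Lambda^2\tau$, the adjoint representation, has dimension $\dim F$, which is even because $p$ is odd.

For a real representation $\xi$, each nontrivial rotation plane contributes exactly one trivial character to $\xi\otimes E$, and trivial summands contribute none. Equation (12) then gives

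$$\sigma(\nu)|_F=\big(m\ell-qd+\tfrac12\dim F\big)w^{p-1}+\text{terms of positive degree in }H^*(F).$$

Suppose that $\phi|_F\neq0$. In $H_\Gamma^*(F)=H^*(F)\otimes H_\Gamma^*(\mathrm{pt})$, write its term of lowest $H^*(F)$-degree as $y\,w^\alpha\epsilon^\delta$. Here $0\ne y\in H^i(F)$, $\delta\in\{0,1\}$ and

$$i+\delta+2\alpha=2\ell(n-m).$$

Comparing the terms of $H^*(F)$-degree $i$ in (11) yields

$$\alpha\equiv\ell(n-m)+qd-\tfrac12\dim F\pmod p .$$

So $p$ divides $qd-j$, where $j=(\dim F-i-\delta)/2$.

Both $\dim F$ and $i+\delta$ are even, and $i\le\dim F\le\gamma$. Hence $j$ is an integer in $[0,T^2/4]$. This contradicts the choice of $p$, so $\phi|_F=0$.

### D.5 Conclusion

The degree of $\phi$ is less than $\dim Y=(p-1)\gamma$, so $\int_Y\phi=0$. By localization, this integral equals the single contribution $e(E)^{\gamma-1}/e(N_{F_0})$, which is nonzero. This contradiction refutes (7). Rescaling to the unit ball multiplies the gap $1/4$ by $4/9$, which gives $1/9$. ∎
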